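\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\fdd}{\overset{d}{\Rightarrow}}

\begin{document}

\begin{frontmatter}

\title{Central and Non-central Limit Theorems for the Neural Activation Scattering Transform of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural activation scattering transform (NAST) alternates wavelet convolutions with Lipschitz activation functions. Liu, Sheu and Wu found the large-scale limits of its second order for Gaussian inputs. We prove central and non-central limit theorems for every order and arbitrary Lipschitz activations, including the critical case. The limit is governed by the order of vanishing of the change in the mean output when a small bias is added in the first layer. The decay condition that we impose on the wavelet has an optimal exponent. For the classical scattering transform, we show that the Gaussian limit is never degenerate and that, under strong dependence, a Rosenblatt limit survives at every depth once consecutive scales are far enough apart. We also identify this limit when all scale gaps grow, at arbitrary relative speeds.
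\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The scattering transform (ST) of Mallat \cite{Mallat} is a convolutional network whose filters are wavelets and whose activation is the modulus. Replacing the modulus by Lipschitz functions $A_1,A_2,\ldots$ gives the {\em neural activation scattering transform} (NAST) of Liu, Sheu and Wu \cite{LSW},
\[
U^{A_{1:n}}[j_1,\ldots,j_n]X=A_n\big(\cdots A_2(A_1(X\star\psi_{j_1})\star\psi_{j_2})\cdots\star\psi_{j_n}\big).
\]
Inference based on these features requires their distribution when the input $X$ is random.

For Gaussian inputs the second order is well understood. Bruna, Mallat, Bacry and Muzy \cite{BMBM} obtained a central limit theorem (CLT) for the second-order ST of fractional Brownian motion. In \cite{LSW}, the spectral density of $X\star\psi_{j_1}$ behaves like $|\lambda|^{\gamma-1}$ at the origin and $A_1$ has Hermite rank $r$. It is proved there that, as $j_2\to\infty$, the second layer satisfies a CLT if $r\gamma>1$ and converges to an $r$-fold Wiener-It\^o integral if $r\gamma<1$. A double scaling limit and rates of convergence for two wavelet layers were obtained in \cite{LSW3,Liu}.

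These arguments start from the Hermite expansion of $A_1$. From the third order on, the last convolution acts on a nonsmooth functional of the whole Gaussian path, whose chaos kernels are not explicit. The behavior of higher orders is described as an open problem in \cite{LSW2}. That paper proves a CLT with a total variation rate at any depth for the activation $x^2$ and $\gamma\ge1$. In that setting the chaos expansion is finite and no long memory is left after the first filter. We are not aware of a result of order higher than two that covers the modulus or ReLU under long memory, or that has a non-central limit.

\subsection{Our contribution}

First, we extend the limit theorems of \cite{LSW} to every order, for arbitrary Lipschitz activations, and we add the critical case (Theorems \ref{thm:G} and \ref{thm:NG}). The Hermite rank is replaced by a rank $r_n$ of the first $n$ layers taken together. It can be smaller than the Hermite rank of $A_1$, so one more layer can turn a Gaussian limit into a non-Gaussian one (Remark \ref{rem:example}).

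Second, we prove non-degeneracy for the classical ST. If $\gamma>1/2$, the Gaussian limit has positive variance for all depths and scales. If $\gamma<1/2$, then $r_n=2$ for all $n$ as soon as the gaps $j_{k+1}-j_k$ exceed a constant that does not depend on the depth. When all gaps tend to infinity, each layer multiplies the Rosenblatt limit by the same explicit constant (Theorem \ref{thm:ST}).

We write $\fdd$ for convergence of finite-dimensional distributions, $\lesssim$ for inequality up to a constant, and $\mathcal D=\{1,2,4,\ldots\}$. The total mass of a measure $\mu$ is $|\mu|$. For $\lambda\in\R^q$ we put $|\lambda|_\infty=\max_i|\lambda_i|$, $\Sigma\lambda=\sum_i\lambda_i$ and $f^{\otimes q}(\lambda)=\prod_if(\lambda_i)$.

Section \ref{sec:prelim} contains the assumptions and background. Section \ref{sec:NAST} defines NAST and its rank and discusses related work. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Two auxiliary lemmas and an example are treated in the appendix.

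\section{Preliminaries}\label{sec:prelim}

Let $\psi\in L^1(\R)\cap L^2(\R)$ be real-valued. Put $\psi_j(t)=2^{-j}\psi(2^{-j}t)$ and $\Psi(\lambda)=\hat\psi(\lambda)=\int e^{-i\lambda t}\psi(t)dt$.

\begin{Assumption}\label{as:1}
For some $\alpha>0$, the ratio $|\Psi(\lambda)|/|\lambda|^\alpha$ has a finite positive limit as $\lambda\to0$. In particular, $\int\psi=0$.
\end{Assumption}

\begin{Assumption}\label{as:2}
The input $X$ is a stationary Gaussian process with spectral density $f_X(\lambda)=C_X(\lambda)|\lambda|^{\beta-1}$, where $0<\beta\le1$ and $C_X$ is bounded and continuous. Alternatively, $X$ is a fractional Brownian motion with Hurst index $H<\alpha$, in which case $\beta=-2H$ and $C_X$ is a positive constant. We put
\[
\gamma=2\alpha+\beta,
\]
and we require $C_X(0)>0$ if $\gamma<1$.
\end{Assumption}

These two assumptions hold throughout. The next one is used only for $\gamma<1$.

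\begin{Assumption}\label{as:3}
For some $\tau>0$, $\int_\R\psi(t)^2(1+|t|)^{1+2\tau}dt<\infty$.
\end{Assumption}

The Haar, Daubechies, Morlet and Mexican hat wavelets satisfy Assumption \ref{as:3} for every $\tau$. The Cauchy wavelet $\Psi(\lambda)=|\lambda|^\alpha e^{-|\lambda|}$ is a multiple of $\mathrm{Re}\,(1-it)^{-1-\alpha}$ and satisfies it for every $\tau<\alpha$.

\subsection{Stationary Gaussian processes and Wiener-It\^o integrals}

For both kinds of input, the first convolution is the stationary Gaussian process
\[
Y(t):=X\star\psi_{j_1}(t)=\int_\R e^{i\lambda t}\sqrt{f(\lambda)}\,W(d\lambda),\qquad f(\lambda)=|\Psi(2^{j_1}\lambda)|^2f_X(\lambda),
\]
where $W$ is a Hermitian Gaussian random measure with $\E|W(d\lambda)|^2=d\lambda$; see \cite[Section 2]{LSW}. We take a measurable version of $Y$ and put $\sigma^2=\int f$. The function $f$ is bounded and continuous outside every neighborhood of $0$, and $c_0=\lim_{\lambda\to0}|\lambda|^{1-\gamma}f(\lambda)$ exists.

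Let $I_q(h)$ be the $q$-fold Wiener-It\^o integral of $h\sqrt{f^{\otimes q}}$ with respect to $W$. A centered square-integrable functional of $W$ has an expansion $Z=\sum_{q\ge1}I_q(h_q)$ with symmetric {\em kernels} $h_q$ \cite{Major,NP}. Multiplying them by $e^{it\Sigma\lambda}$ gives a stationary process $Z(t)$ with spectral density
\begin{equation}\label{eq:dens}
f_Z(\omega)=\sum_{q\ge1}q!\int_{\Sigma\lambda=\omega}|h_q|^2f^{\otimes q},
\end{equation}
where the integral is taken over $q-1$ of the variables. For nonsymmetric kernels the right side is an upper bound. By Minkowski's inequality, $\sqrt{f_Z}$ is subadditive in $Z$. We denote by $\Pi_\delta$ the conditional expectation given the restriction of $W$ to $[-\delta,\delta]$. It multiplies each kernel by $1_{\{|\lambda|_\infty\le\delta\}}$, so $f_{\Pi_\delta Z}\le f_Z$.

For real $g\in L^1\cap L^2$ put
\[
Z_T(g)=\int_\R g(t)Z(Tt)dt,\qquad [g]=\|g\|_1+\|g\|_2,\qquad \|g\|_*=\sum_{i\in\mathbb Z}\|g1_{[i,i+1)}\|_2.
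\]
Then $[g]\le2\|g\|_*$ and $Z\star\psi_j(2^jt)=Z_{2^j}(\psi(t-\cdot))$. H\"older's inequality gives
\begin{equation}\label{eq:var}
\|Z_T(g)\|_2^2=\int|\hat g(T\omega)|^2f_Z(\omega)d\omega\lesssim T^{-\nu}\|f_Z\|_{1/(1-\nu)}[g]^2,\qquad0\le\nu\le1.
\end{equation}
For $\nu=1$ we may replace $[g]$ by $\|g\|_2$.

\subsection{Hermite polynomials and the limiting processes}

The limits will be multiples of $V_0(t)=\int e^{i\lambda t}\Psi(\lambda)W(d\lambda)$ and of
\[
V_q(t)=c_0^{q/2}\int'_{\R^q}e^{it\Sigma\lambda}\frac{\Psi(\Sigma\lambda)}{|\lambda_1\cdots\lambda_q|^{(1-\gamma)/2}}W(d\lambda_1)\cdots W(d\lambda_q),\qquad 1\le q<1/\gamma,
\]
where the prime excludes the diagonals. The process $V_q$ is non-Gaussian for $q\ge2$, and $V_2$ is the wavelet transform of a Rosenblatt noise.

If $\gamma<1$, we fix $a\in(0,1]$ such that $f(\lambda)\asymp|\lambda|^{\gamma-1}$ on $[-3a,3a]$. Put $f_a=f1_{[-a,a]}$ and $Y_a=\Pi_aY$. Let $P_q$ be the monic Hermite polynomial of degree $q$ for the law of $Y_a(0)$. Then $P_q(Y_a(0))=I_q(1_{[-a,a]^q})$ and
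\begin{equation}\label{eq:appell}
P_q(x+c)=\sum_{i=0}^q\binom qi c^{q-i}P_i(x).
\end{equation}
Let $\Lambda_q(T)=\ln(2T)$ if $q\gamma=1$, and $\Lambda_q(T)=1$ otherwise. The next lemma adapts classical facts from \cite{DM,BM} to our assumptions. It is proved in \ref{app:wick}.

\begin{Lemma}\label{lem:wick}
Let $\gamma<1$ and $1\le q\le1/\gamma$.

\textup{(i)} For $0<\varepsilon\le1\le T$,
\[
\sup_\omega\int_{\Sigma\lambda=\omega,\ |\lambda|_\infty\ge\varepsilon}f_a^{\otimes q}\lesssim\varepsilon^{q\gamma-1}\Lambda_q(1/\varepsilon),\qquad
\|P_q(Y_a)_T(g)\|_2^2\lesssim T^{-q\gamma}\Lambda_q(T)[g]^2.
\]

\textup{(ii)} As $T\to\infty$, $T^{q\gamma/2}P_q(Y_a)_T(\psi(t-\cdot))\fdd V_q(t)$, jointly for all $q<1/\gamma$.

\textup{(iii)} If $q\gamma=1$, then $(T/\ln T)^{1/2}P_q(Y_a)_T(\psi(t-\cdot))\fdd\kappa_qV_0(t)$, where
\[
\kappa_q^2=\pi^{-1}q!\,\big(2c_0\Gamma(\gamma)\cos(\pi\gamma/2)\big)^q.
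\]
\end{Lemma}

\section{Neural activation scattering transform}\label{sec:NAST}

\begin{Definition}[NAST \cite{LSW}]
Let $A_1,A_2,\ldots:\R\to\R$ be Lipschitz and let $j_1,j_2,\ldots\in\mathbb Z$. Put $U_1=A_1(Y)$ and $U_k=A_k(U_{k-1}\star\psi_{j_k})$. The process $U_k=U^{A_{1:k}}[j_1,\ldots,j_k]X$ is the NAST of order $k$. The ST is the case where every $A_k$ is $|\cdot|$.
\end{Definition}

Given a finite measure $\mu$ on $\R$, we call $F:L^1(\mu)\to\R$ {\em $\mu$-Lipschitz} if
\[
|F(y)-F(y')|\le\int|y-y'|\,d\mu .
\]
We have $U_k(t)=F^{(k)}(Y(t+\cdot))$, where
\[
F^{(1)}(y)=A_1(y(0)),\qquad F^{(k)}(y)=A_k\Big(\int\psi_{j_k}(-u)F^{(k-1)}(y(u+\cdot))du\Big).
\]
The functional $F^{(1)}$ is Lipschitz for a point mass at $0$. Each further layer convolves the measure with $\Lip(A_k)|\psi_{j_k}(-u)|du$.

\begin{Definition}[Rank]
Let $m_k(c)=\E F^{(k)}(Y+c)$ be the mean of $U_k$ when a bias $c\in\R$ is added before the first activation. The rank of the first $k$ layers is
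\[
r_k=\inf\big\{q\in\mathbb N:\ m_k(c)-m_k(0)\text{ is not }o(|c|^q)\text{ as }c\to0\big\}\in\{1,2,\ldots,\infty\}.
\]
\end{Definition}

By the analogue of \eqref{eq:appell} for the variance $\sigma^2$, the number $r_1$ is the Hermite rank of $A_1(\sigma\,\cdot)$.

\subsection{More existing results on functionals of Gaussian processes}

The theory for functions of one Gaussian variable is due to Dobrushin and Major \cite{DM}, Taqqu \cite{Taqqu}, and Breuer and Major \cite{BM}. It has versions for wavelet coefficients \cite{CRTT}, for Gaussian vectors \cite{Arcones}, and for Hilbert space-valued sequences \cite{DRZ}. The idea of defining a rank through the mean of a shifted variable goes back to the power rank of Ho and Hsing \cite{HH}.

The work closest to ours in spirit is that of McAuley and Muirhead \cite{MM} on cluster counts of the lattice Gaussian free field. They localize the chaos expansion of a non-local functional and express its leading coefficients by derivatives of the mean. They use percolation estimates with super-polynomial decay and an i.i.d.\ component of the field. Neither is available here: $Y$ may have analytic paths, and $\psi$ may decay barely faster than $1/|t|$. Approximating a functional by functionals of a finite window is also a classical tool under weak dependence \cite{Ibragimov}.

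\section{Main Results}\label{sec:main}

Fix $n\ge1$ and $j_1,\ldots,j_n$. We study the input to the activation of layer $n+1$,
\[
\xi_j(t)=U^{A_{1:n}}[j_1,\ldots,j_n]X\star\psi_j(2^jt),\qquad j\to\infty.
\]
The case $n=1$ is the one treated in \cite{LSW}. We say that {\em condition} (D) holds if $\gamma\ge1$, or $n=1$, or Assumption \ref{as:3} holds with
\begin{equation}\label{eq:D}
2\tau>\min(r_n\gamma,1)-\gamma\min_{k<n}r_k.
\end{equation}
If $\int t^2\psi(t)^2dt<\infty$, then (D) holds for all activations. If $r_n\le\min_{k<n}r_k$, then any $\tau>0$ suffices.

\subsection{Gaussian limits arising from NAST of arbitrary order}

\begin{Theorem}\label{thm:G}
Suppose that \textup{(D)} holds, and put $r=r_n$.

\textup{(a)} If $\gamma\ge1$ or $r\gamma>1$, then
\[
2^{j/2}\xi_j\fdd\kappa V_0,\qquad\kappa^2=\lim_{T\to\infty}\frac1{2\pi T}\Var\int_0^TU_n(t)dt<\infty.
\]
If $A_1,\ldots,A_n$ are nonlinear and positively homogeneous of degree one, as the modulus and ReLU are, then $\kappa>0$.

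\textup{(b)} If $\gamma<1$ and $r\gamma=1$, then
\begin{equation}\label{eq:b}
b=\lim_{c\to0}c^{-r}\big(m_n(c)-m_n(0)\big)
\end{equation}
exists in $\R\setminus\{0\}$, and $(2^j/(j\ln2))^{1/2}\xi_j\fdd b\,\kappa_rV_0$.
\end{Theorem}

\subsection{Non-central limits arising from NAST of arbitrary order}

\begin{Theorem}\label{thm:NG}
Suppose that \textup{(D)} holds and that $r=r_n$ satisfies $r\gamma<1$. Then the limit \eqref{eq:b} exists in $\R\setminus\{0\}$, and
\[
2^{jr\gamma/2}\xi_j\fdd bV_r.
\]
\end{Theorem}

\begin{Corollary}\label{cor:last}
In any of these three cases, let $N_j$ be the normalization and $V$ the limit.

\textup{(a)} If $\dot A(x)=\lim_{h\downarrow0}(A_{n+1}(hx)-A_{n+1}(0))/h$ exists for all $x$, then
\[
N_j\big\{U^{A_{1:n+1}}[j_1,\ldots,j_n,j]X(2^jt)-A_{n+1}(0)\big\}\fdd\dot A(V(t)),
\]
and the expectations converge.

\textup{(b)} If $[\psi(\cdot+h)-\psi]\lesssim|h|^\eta$ for some $\eta>1/2$, then $N_j\xi_j$ converges to $V$ in law in the space of continuous functions on each compact interval.
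\end{Corollary}

\begin{Corollary}\label{cor:even}
Let $A_1$ be even and let Assumption \ref{as:3} hold for some $\tau>0$. If $\gamma>1/2$, the conclusion of Theorem \ref{thm:G}\textup{(a)} holds. If $\gamma<1/2$, then $b=\lim_{c\to0}c^{-2}(m_n(c)-m_n(0))$ exists in $\R$ and $2^{j\gamma}\xi_j\fdd bV_2$.
\end{Corollary}

\begin{Remark}
The factor $2$ in \eqref{eq:D} cannot be increased. Take the Cauchy wavelet, $\gamma<1$, $n=2$ and $A_1(x)=A_2(x)=x$. Then $r_1=1$, $r_2=\infty$, and (D) holds if $2\alpha>1-\gamma$. If $2\alpha<1-\gamma$, then $\Var\xi_j(0)\asymp2^{-j(\gamma+2\alpha)}$, and the conclusion of Theorem \ref{thm:G}(a) is false.
\end{Remark}

\begin{Remark}\label{rem:example}
The Hermite rank of $A_1$ does not determine the limit. For $1/4<\gamma<1/3$, \ref{app:example} gives smooth activations with $r_1=4$ and $r_2=2$. Under Assumption \ref{as:3}, the second order then has a Gaussian limit and the third order has a Rosenblatt limit.
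\end{Remark}

\subsection{Non-Gaussian limits arising from the classical ST}

\begin{Theorem}\label{thm:ST}
Let $A_k=|\cdot|$ for all $k$, let $\gamma<1/2$, and let Assumption \ref{as:3} hold for some $\tau>0$. Fix $j_1$. Then
\[
\Theta=\lim_{u\to0}u^{-2}\big(\E|V_2(0)+2uV_1(0)|-\E|V_2(0)|\big)
\]
exists in $(0,\infty)$, and the following statements hold.

\textup{(a)} There is a $J$, independent of $n$, such that $r_n=2$ and $b>0$ whenever $j_{k+1}-j_k\ge J$ for all $k<n$.

\textup{(b)} If $n$ is fixed and $j_2-j_1,\ldots,j_n-j_{n-1},\,j-j_n$ all tend to infinity, then
\[
2^{j\gamma}\xi_j\fdd\frac{\Theta^{n-1}}{\sqrt{2\pi}\,\sigma}V_2,\qquad
2^{j\gamma}\,\E U[j_1,\ldots,j_n,j]X\to\frac{\Theta^{n-1}}{\sqrt{2\pi}\,\sigma}\E|V_2(0)|.
\]
\end{Theorem}

For example, the Haar ST of fractional Brownian motion has $\gamma=2-2H$. At every order, $\xi_j$ has a non-degenerate Gaussian limit if $H<3/4$. It has a non-degenerate Rosenblatt limit if $H>3/4$ and the gaps are at least $J$.

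\begin{Remark}
We do not decide whether the ST can have $r_n>2$ when some gaps are small or when $\gamma=1/2$. At the second order, the theorems of \cite{LSW} also allow a square-integrable $A_1$ and, in the CLT, $C_X(0)=0$. We keep to Lipschitz activations, as in the definition of NAST, and to Assumption \ref{as:2}.
\end{Remark}

\section{Proofs of Results in Section \ref{sec:main}}\label{sec:proof}

A Lipschitz bound controls the kernels in one frequency at a time. This suffices when at least one frequency is away from the origin. Near the origin we need several frequencies at once. For functionals of a bounded window, we obtain this from the symmetry of the kernels and elliptic regularity. We then approximate the network by such functionals, using the fluctuation bound for one layer to control the truncation error in the next.

\subsection{High frequencies}

The following consequence of the Malliavin chain rule is proved in \ref{app:lip}.

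\begin{Lemma}\label{lem:lip}
Let $F$ be $\mu$-Lipschitz. The kernels of $F(Y)$ have versions of the form
\begin{equation}\label{eq:rep}
h_q(\lambda_1,\lambda')=\int e^{i\lambda_1u}k_q(u,\lambda')\mu(du),\qquad\lambda'\in\R^{q-1},
\end{equation}
where $\sum_qq\,q!\int|k_q(u,\cdot)|^2f^{\otimes(q-1)}\le1$ for $\mu$-a.e.\ $u$. Hence $S_q=\int|k_q(u,\cdot)|\mu(du)$ satisfies
\begin{equation}\label{eq:S}
|h_q(\lambda_1,\lambda')|\le S_q(\lambda'),\qquad\sum_qq\,q!\int S_q^2f^{\otimes(q-1)}\le|\mu|^2.
\end{equation}
If $F$ is positively homogeneous of degree one, then $\E F(Y)=2\int h_2(-\lambda,\lambda)f(\lambda)d\lambda$.
\end{Lemma}

We say that a centered variable has {\em finite range} if it is a polynomial in finitely many integrals $\int\hat\varphi\,dW$ with $\varphi\in C_c^\infty$. Let $\mathcal S$ be the set of centered $Z$ such that, for each $\varepsilon>0$, some $Z'$ of finite range satisfies
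\[
\limsup_{T\to\infty}T^{1/2}\|(Z-Z')_T(g)\|_2\le\varepsilon\|g\|_2\quad\text{for all }g\in L^1\cap L^2.
\]
This is a linear space. By \eqref{eq:var},
\begin{equation}\label{eq:closed}
Z-Z^{(i)}\in\mathcal S\text{ for all }i\quad\text{and}\quad\|f_{Z^{(i)}}\|_\infty\to0\qquad\text{imply}\qquad Z\in\mathcal S.
\end{equation}

\begin{Lemma}\label{lem:high}
\textup{(i)} For $Z\in\mathcal S$ there is a $\kappa\ge0$ such that, for every $g\in L^1\cap L^2$, the variable $T^{1/2}Z_T(g)$ converges in law, and in variance, to $N(0,2\pi\kappa^2\|g\|_2^2)$.

\textup{(ii)} Let $F$ be $\mu$-Lipschitz and $Z=F(Y)-\E F(Y)$. Let $\delta>0$, or let $\delta=0$ and $\gamma\ge1$. Then $Z-\Pi_\delta Z\in\mathcal S$, and its spectral density is at most $|\mu|^2\sup_{|\lambda|>\delta}f(\lambda)$.
\end{Lemma}

\begin{proof}
(i) If $Z'$ has finite range, the process $Z'(t)$ is $m$-dependent for some $m$, and $f_{Z'}$ is bounded and continuous. The claim holds with $\kappa^2=f_{Z'}(0)$. For step functions it follows from the CLT for $m$-dependent sequences \cite{HR}, and \eqref{eq:var} extends it to all $g$. For $Z\in\mathcal S$, the constants $\kappa$ of the approximants form a Cauchy family as $\varepsilon\to0$, and the claim passes to the limit.

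(ii) The kernels of $Z-\Pi_\delta Z$ are $h_q1_{\{|\lambda|_\infty>\delta\}}$. Bound the indicator by $\sum_i1_{\{|\lambda_i|>\delta\}}$ and use symmetry. The $q$-th term of \eqref{eq:dens} is then at most
\[
q\,q!\int S_q^2f^{\otimes(q-1)}\cdot\sup_{|\lambda|>\delta}f(\lambda).
\]
This proves the bound. By \eqref{eq:S} and \eqref{eq:closed}, it remains to treat one chaos at a time.

For $q=1$, the integrand $h_1\sqrt f1_{\{|\lambda|>\delta\}}$ is bounded and has a real limit at $0$. Subtract $\hat\varphi$, where $\varphi\in C_c^\infty$ is real and $\hat\varphi(0)$ equals that limit. The difference has a bounded spectral density that tends to $0$ at the origin. It is therefore negligible by the identity in \eqref{eq:var}.

For $q\ge2$, the indicator $1_{\{|\lambda|_\infty>\delta\}}$ is the symmetrization of
\[
q\,1_{\{|\lambda_1|>\delta\}}\big/\big(1+\#\{i\ge2:|\lambda_i|>\delta\}\big).
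\]
Hence we may take the integrand with respect to $W$ to be $w(\lambda_1)\int e^{i\lambda_1u}k(u,\lambda')\mu(du)$, where $w=\sqrt f1_{\{|\cdot|>\delta\}}\in L^2\cap L^\infty$ and $k\in L^2(\mu\otimes d\lambda')$. The spectral density of such an integral is at most $q!\|w\|_\infty^2|\mu|\|k\|_2^2$.

We may thus approximate $k$ by finite sums of products $\phi(u)\prod_{i\ge2}\hat\varphi_i(\lambda_i)$, with $\phi\in L^2(\mu)$ and $\varphi_i\in C_c^\infty$. The integrand becomes a finite sum of terms $w_1\otimes\hat\varphi_2\otimes\cdots\otimes\hat\varphi_q$ with $w_1\in L^2$. Each has spectral density at most $q!\|w_1\|_2^2\|\hat\varphi_2\|_\infty^2\prod_{i\ge3}\|\hat\varphi_i\|_2^2$. So we may also approximate $w_1$ in $L^2$ by some $\hat\varphi_1$. The real part of the resulting integral has finite range, and \eqref{eq:closed} applies.
\end{proof}

\subsection{Low frequencies}\label{sec:low}

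In Sections \ref{sec:low}--\ref{sec:layer} we assume $\gamma<1$. Fix a real even $\chi\in C_c^\infty$ that equals $1$ on $[-1,1]$. Write $\chi(t)=\int e^{i\lambda t}\rho(\lambda)d\lambda$ and $\rho_L(\lambda)=L\rho(L\lambda)$.

Fix an integer $d\ge1$ with $(d-1)\gamma\le1$. Let $\Delta$ be $\mu$-Lipschitz, where $\mu$ is supported in $[-L,L]$ and $L\ge1$. Let $h_q$ be the kernels of $\Delta(Y)$, and put
\[
v^2=\Var\Delta(Y)+L^{-2}|\mu|^2.
\]
The constants in the next two lemmas do not depend on $\Delta$, $L$ or $q$.

\begin{Lemma}\label{lem:sob}
Put $p=\min(q,d)$ and write $\lambda=(x,z)\in\R^p\times\R^{q-p}$. There are functions $K_q\ge0$ with $\sum_qq!\int K_q^2f^{\otimes q}\lesssim v^2$ and the following property. For $f^{\otimes(q-p)}$-a.e.\ $z$, the function $h_q(\cdot,z)$ has a $C^1$ version on $[-a,a]^p$, and on this cube
\begin{equation}\label{eq:sob}
|h_q(x,z)|^2+L^{-2}|\nabla_xh_q(x,z)|^2\lesssim L^p\int_{|y-x|_\infty\le a/L}K_q(y,z)^2dy.
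\end{equation}
\end{Lemma}

\begin{proof}
Fix an even integer $N>d/2+1$. For $\lambda'$ with $S_q(\lambda')<\infty$, let $h=h_q(\cdot,\lambda')$ be given by \eqref{eq:rep}. Since $\chi(u/L)=1$ on the support of $\mu$, we have $h=h\star\rho_L$. Differentiate $N$ times and split the convolution at $|y|=3a$. The Cauchy--Schwarz inequality and the rapid decay of $\rho^{(N)}$ give, for $|x|\le2a$,
\[
|L^{-N}h^{(N)}(x)|^2\lesssim\int_{-3a}^{3a}\frac{L\,|h(y)|^2}{1+L^2(x-y)^2}dy+L^{-2}S_q(\lambda')^2.
\]
By homogeneity, the Hardy--Littlewood maximal function of $|x|^{\gamma-1}$ is a constant multiple of $|x|^{\gamma-1}$. Therefore $\int L(1+L^2(x-y)^2)^{-1}|x|^{\gamma-1}dx\lesssim|y|^{\gamma-1}$. Integrating against $f^{\otimes q}$ and using \eqref{eq:S}, we get
\[
\sum_qq!\int_{|\lambda_1|\le2a}|L^{-N}\partial_1^Nh_q|^2f^{\otimes q}\lesssim v^2.
\]
Since $h_q$ is symmetric almost everywhere, the same bound holds for the distributional derivatives $\partial_i^Nh_q$ on $\{|\lambda_i|<2a\}$, $i\le p$. Put
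\[
K_q^2=\Big(|h_q|^2+\sum_{i\le p}|L^{-N}\partial_i^Nh_q|^2\Big)1_{\{|x|_\infty<2a\}}.
\]
As $f$ is bounded below on $[-2a,2a]$, the function $K_q(\cdot,z)$ is square-integrable for Lebesgue measure for almost every $z$.

The operator $\sum_{i\le p}\partial_i^N$ is elliptic. By interior regularity and the Sobolev embedding, a function $w$ with $w,\partial_1^Nw,\ldots,\partial_p^Nw\in L^2([-a,a]^p)$ is $C^1$ in the interior, and
\[
|w(0)|^2+|\nabla w(0)|^2\lesssim\int_{[-a,a]^p}\Big(|w|^2+\sum_i|\partial_i^Nw|^2\Big).
\]
Apply this to $w=h_q(x+\cdot/L,z)$.
\end{proof}

In particular, $h_q(0)$ is well defined for $q<d$. It is real by Hermitian symmetry. Write
\begin{equation}\label{eq:E}
E=\Pi_a\big(\Delta(Y)-\E\Delta(Y)\big)-\sum_{1\le q<d}h_q(0)P_q(Y_a(0))=E'+E'',
\end{equation}
where $E'$ collects the chaoses of order $q<d$ and $E''$ those of order $q\ge d$.

\begin{Lemma}\label{lem:scale}
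Let $0<\nu\le1$ and $\nu<d\gamma$. Then $|h_q(0)|\lesssim L^{q\gamma/2}v$ for $q<d$, and
\[
\|f_{E'}\|_\infty\lesssim L\Lambda_{d-1}(L)v^2,\qquad\|f_{E''}\|_{1/(1-\nu)}\lesssim L^\nu v^2.
\]
If $d\gamma>1$, then $\|f_{\Pi_\delta E}\|_\infty\to0$ as $\delta\to0$.
\end{Lemma}

\begin{proof}
For $0<|y|\le2a$ put $w_y(x)=Lf_a(x)1_{\{|x-y|\le a/L\}}/f(y)$. Since $|y|\le|x|+a/L$ on its support,
\begin{equation}\label{eq:w}
w_y(x)\lesssim L\big(1+(L|x|)^{\gamma-1}\big)1_{\{|x-y|\le a/L\}}.
\end{equation}
Thus $\|w_y\|_{1/(1-\eta)}\lesssim L^\eta$ for each $\eta\in[0,\gamma)$, uniformly in $y$. By \eqref{eq:sob},
\begin{equation}\label{eq:mix}
|h_q(x,z)|^2f_a^{\otimes p}(x)\lesssim\int K_q(y,z)^2f^{\otimes p}(y)\prod_{i\le p}w_{y_i}(x_i)\,dy.
\end{equation}
Summing over $q\ge d$ in \eqref{eq:dens}, we find
\[
f_{E''}(\omega)\lesssim\sum_{q\ge d}q!\iint K_q(y,z)^2f^{\otimes q}(y,z)\,(w_{y_1}\star\cdots\star w_{y_d})(\omega-\Sigma z)\,dy\,dz.
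\]
Young's inequality with $\eta=\nu/d$ gives $\|w_{y_1}\star\cdots\star w_{y_d}\|_{1/(1-\nu)}\lesssim L^\nu$. Minkowski's inequality now proves the bound for $E''$. For $\Pi_\delta E''$ we replace $w_y$ by $w_y1_{[-\delta,\delta]}$. By \eqref{eq:w}, its norm tends to $0$ with $\delta$, uniformly in $y$. If $d\gamma>1$, we take $\nu=1$ and obtain $\|f_{\Pi_\delta E''}\|_\infty\to0$.

Now let $q<d$. For $|y|_\infty\le2a/L$ we have $f^{\otimes q}(y)\gtrsim L^{q(1-\gamma)}$. Hence \eqref{eq:sob} yields
\[
|h_q(x)|+L^{-1}|\nabla h_q(x)|\lesssim L^{q\gamma/2}v,\qquad|x|_\infty\le a/L.
\]
This bounds $h_q(0)$. The $q$-th kernel of $E'$ is $(h_q-h_q(0))1_{[-a,a]^q}$. Let $\delta\le a/L$. Eliminating the largest coordinate, we see that the region $|x|_\infty\le\delta$ contributes to \eqref{eq:dens} at most a constant times
\[
L^{q\gamma+2}v^2\sup_{|x|\le\delta}x^2f(x)\Big(\int_{-\delta}^\delta f\Big)^{q-1}\lesssim Lv^2(L\delta)^{1+q\gamma}.
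\]
This is $O(Lv^2)$ for $\delta=a/L$, and it tends to $0$ with $\delta$.

On the region $|x|_\infty>a/L$ we treat $h_q$ and $h_q(0)$ separately. For $h_q$ we use \eqref{eq:mix}. One factor $w_{y_i}(x_i)$ is $O(L)$ on this region, and the others have bounded integrals, so the contribution is $O(Lv^2)$. By Lemma \ref{lem:wick}(i), the constant $h_q(0)$ contributes $O(L^{q\gamma}v^2\cdot L^{1-q\gamma}\Lambda_q(L))$.
\end{proof}

\subsection{A reduction principle}

Call $s>0$ {\em admissible} if $s\ne1$, $s\notin\gamma\mathbb N$, and no multiple of $\gamma$ lies in $(1,s]$. Such an $s$ is less than $2$. Let $d$ be the least integer with $d\gamma>s$. Then $(d-1)\gamma\le1$.

\begin{Definition}
We write $F\in\mathcal L_s(B)$ if $F$ is $\mu$-Lipschitz with $|\mu|\le B$ and the following holds. For each $L\in\mathcal D$ there is a $\mu_L$-Lipschitz functional $F_L$, with $\mu_L$ supported in $[-L,L]$ and $|\mu_L|\le B$, such that
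\[
\|F(Y)-F_L(Y)\|_2\le BL^{-s/2},\qquad\sup_{|c|\le L^{-\gamma/2}}\|F(Y+c)-F_L(Y+c)\|_1\le BL^{-s/2}.
\]
\end{Definition}

\begin{Proposition}\label{prop:red}
Let $s$ be admissible, $F\in\mathcal L_s(B)$ and $m(c)=\E F(Y+c)$. There are real numbers $b_q=O(B)$, $1\le q<d$, such that
\[
R^c(t)=F(Y(t+\cdot)+c)-m(0)-\sum_{1\le q<d}b_qP_q(Y_a(t)+c)
\]
and $R=R^0$ have the following properties for $T\in\mathcal D$. The constants depend only on $f$ and $s$.

\textup{(a)} $\|R_T(g)\|_2\lesssim BT^{-\min(s,1)/2}[g]$. If $s>1$, then $\|f_{\Pi_\delta R}\|_\infty\to0$ as $\delta\to0$.

\textup{(b)} $\|R^c_T(g)\|_1\lesssim BT^{-\min(s,1)/2}\|g\|_*$ for $|c|\le T^{-\gamma/2}$.

\textup{(c)} The difference $m(c)-m(0)-\sum_{q<d}b_qc^q$ is $O(B|c|^{s/\gamma})$ for $|c|\le1$ if $s<1$. It is $o(|c|^{1/\gamma})$ as $c\to0$ if $s>1$. In both cases it is $o(|c|^{d-1})$.
\end{Proposition}

\begin{proof}
(a) Put $\Delta_1=F_1$ and $\Delta_L=F_L-F_{L/2}$ for $L\ge2$. We have $\Var F_1(Y)\lesssim B^2$ by the Lipschitz bound, and $s<2$. So the quantity $v$ attached to $\Delta_L$ is $O(BL^{-s/2})$. Let $h_{q,L}$ be the kernels of $\Delta_L(Y)$, and define $E_L$ by \eqref{eq:E}. For $q<d$, Lemma \ref{lem:scale} gives $|h_{q,L}(0)|\lesssim BL^{(q\gamma-s)/2}$, which is summable over $L\in\mathcal D$. Put $b_q=\sum_Lh_{q,L}(0)$. Then $\Pi_aR=\sum_LE_L$ in $L^2$. By Lemma \ref{lem:high}(ii), the spectral density of $R-\Pi_aR$ is $O(B^2)$.

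If $s>1$, we use Lemma \ref{lem:scale} with $\nu=1$ and get
\[
\sum_L\|f_{E_L}\|_\infty^{1/2}\lesssim B\sum_LL^{(1-s)/2}\ln(2L)\lesssim B.
\]
The bound on $R_T(g)$ follows from \eqref{eq:var}. The claim about $\Pi_\delta R$ follows by dominated convergence in the sum over $L$.

If $s<1$, we choose $\nu\in(s,\min(1,d\gamma))$ and note that $\Lambda_{d-1}=1$. Then
\[
\|(E_L)_T(g)\|_2\lesssim B[g]\times
\begin{cases}
L^{-s/2}(L/T)^{\nu/2},&L\le T,\\
L^{-s/2}+\sum_{q<d}L^{(q\gamma-s)/2}T^{-q\gamma/2},&L>T.
\end{cases}
\]
The first line comes from Lemma \ref{lem:scale} and \eqref{eq:var}. For the second, we bound the terms of \eqref{eq:E} separately, using \eqref{eq:var} with exponent $0$ and Lemma \ref{lem:wick}(i). The sum over $L$ is $O(BT^{-s/2}[g])$.

(b) The process $R^c$ is stationary, so we may assume that $g$ is supported in $[0,1]$. We approximate the constant shift by a Cameron--Martin shift. Put
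\[
\varphi(t)=\int_{-a}^ae^{i\lambda t}\rho_{2T}(\lambda)d\lambda,\qquad\zeta=I_1(\rho_{2T}1_{[-a,a]}/f),\qquad\mathcal E=\exp\big(c\zeta-\tfrac12c^2\E\zeta^2\big).
\]
The function $\varphi$ is bounded, and $|\varphi-1|\lesssim T^{-1}$ on $[-2T,2T]$. Moreover,
\[
\E\zeta^2\lesssim\int\rho_{2T}(\lambda)^2|\lambda|^{1-\gamma}d\lambda\lesssim T^\gamma,
\]
so $\|\mathcal E\|_2\lesssim1$. Under $\mathcal E\,dP$, the pair $(Y,Y_a)$ has the law of $(Y+c\varphi,Y_a+c\varphi)$. Let $R^{c\varphi}$ be defined like $R^c$, with this pair in place of $(Y+c,Y_a+c)$. Then
\[
\|R^{c\varphi}_T(g)\|_1=\E\big[|R_T(g)|\mathcal E\big]\lesssim\|R_T(g)\|_2.
\]
By (a), it remains to show that
\begin{equation}\label{eq:shift}
\|R^c(t)-R^{c\varphi}(t)\|_1\lesssim BT^{-s/2},\qquad0\le t\le T.
\end{equation}
Replace $F$ by $F_T$ in both terms. For $R^c$ the error is at most $BT^{-s/2}$ by definition. For $R^{c\varphi}$ it is at most $\|\mathcal E\|_2BT^{-s/2}$. The remaining expressions involve $\varphi$ only on $[-2T,2T]$, so they differ by $O(B/T)$ in $L^1$. This proves \eqref{eq:shift}.

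(c) For $0<|c|\le1$, let $T$ be the largest element of $\mathcal D$ with $|c|\le T^{-\gamma/2}$, and let $g=1_{[0,1]}$. Since $\E P_q(Y_a(t)+c)=c^q$, \eqref{eq:shift} gives
\[
m(c)-m(0)-\sum_{q<d}b_qc^q=\E R^c_T(g)=\E[R_T(g)\mathcal E]+O(BT^{-s/2}).
\]
We have $T^{-1/2}\asymp|c|^{1/\gamma}$, so (a) settles the case $s<1$. If $s>1$, then for each $\delta>0$,
\[
|\E[R_T(g)\mathcal E]|\le\|(\Pi_\delta R)_T(g)\|_2\|\mathcal E\|_2+\|R_T(g)\|_2\|\mathcal E-\Pi_\delta\mathcal E\|_2.
\]
By the rapid decay of $\rho$,
\[
\|\mathcal E-\Pi_\delta\mathcal E\|_2^2=\exp(c^2\E\zeta^2)-\exp(c^2\E(\Pi_\delta\zeta)^2)\to0\qquad(c\to0).
\]
Hence $\limsup_{c\to0}T^{1/2}|\E[R_T(g)\mathcal E]|\lesssim\|f_{\Pi_\delta R}\|_\infty^{1/2}$. Now let $\delta\to0$.
\end{proof}

\subsection{Adding a layer}\label{sec:layer}

\begin{Lemma}\label{lem:layer}
Let Assumption \ref{as:3} hold, let $s$ be admissible, and let $0<\theta\le s\le\theta+2\tau$. Let $F\in\mathcal L_s(B)$ and put $Z^c(t)=F(Y(t+\cdot)+c)-\E F(Y)$. Suppose that
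\begin{equation}\label{eq:H}
\|Z^0_T(g)\|_2+\|Z^c_T(g)\|_1\le(MT^{-\theta/2}+BT^{-s/2})\|g\|_*
\end{equation}
for all $g$, all $T\in\mathcal D$ and all $|c|\le T^{-\gamma/2}$. Let $A$ be Lipschitz, $j\in\mathbb Z$ and $T_0=\max(1,2^j)$. Then
\[
F'(y)=A\Big(\int\psi_j(-u)F(y(u+\cdot))du\Big)\quad\text{belongs to}\quad\mathcal L_s\big(C(B+MT_0^{(s-\theta)/2})\big).
\]
The constant $C$ depends only on $\psi$, $\tau$, $\Lip(A)$ and $\min(j,0)$.
\end{Lemma}

\begin{proof}
Since $\int\psi=0$, we may subtract $\E F(Y)$ inside the integral. Below, $\|\cdot\|$ is the $L^2$ norm when $c=0$ and the $L^1$ norm when $0<|c|\le L^{-\gamma/2}$.

Let $L\ge2T_0$ and $\ell=L/2$. Put
\[
F'_L(y)=A\Big(\int_{|u|\le\ell}\psi_j(-u)\big\{F_\ell(y(u+\cdot))-\E F(Y)\big\}du\Big).
\]
This functional is Lipschitz for a measure on $[-L,L]$ of mass at most $\Lip(A)\|\psi\|_1B$. With $x=\ell2^{-j}$ and $g(t)=x\psi(-xt)1_{\{|t|>1\}}$, we have
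\[
\|F'(Y+c)-F'_L(Y+c)\|\le\Lip(A)\big(\|\psi\|_1B\ell^{-s/2}+\|Z^c_\ell(g)\|\big).
\]
By the Cauchy--Schwarz inequality and Assumption \ref{as:3},
\[
\|g\|_*\lesssim\Big(\int g(t)^2|t|^{1+2\tau}dt\Big)^{1/2}\lesssim x^{-\tau}\le(T_0/\ell)^{(s-\theta)/2}\le1.
\]
Now \eqref{eq:H} gives the required bound.

For $L\le T_0$ take $F'_L=A(0)$. The error is at most $\Lip(A)\|Z^c_L(g)\|$, where $g(t)=x\psi(-xt)$ and $x=L2^{-j}$. If $j\ge0$, then $1/x$ is an integer, and the Cauchy--Schwarz inequality gives $\|g\|_*\le\|\psi\|_*<\infty$. If $j<0$, then $L=1$ and $\|g\|_*$ is a finite constant. We conclude by \eqref{eq:H}, since $L^{-\theta/2}\le T_0^{(s-\theta)/2}L^{-s/2}$.
\end{proof}

Clearly, $F^{(1)}\in\mathcal L_s(\Lip(A_1))$ for every $s$.

\begin{Proposition}\label{prop:net}
Let Assumption \ref{as:3} hold, let $n\ge2$, and put $\theta_*=\min(1,\gamma\min_{k<n}r_k)$. For every admissible $s<\theta_*+2\tau$ there is a $B$ with $F^{(n)}\in\mathcal L_s(B)$.
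\end{Proposition}

\begin{proof}
Choose $\theta\in(0,\theta_*)$ with $\theta\le s\le\theta+2\tau$. Suppose that $F^{(k)}\in\mathcal L_s(B)$ for some $k<n$, and apply Proposition \ref{prop:red}. By part (c), $b_q=0$ for $q<\min(r_k,d)$. The remaining indices satisfy $\theta<q\gamma\le1$. For these, \eqref{eq:appell} and Lemma \ref{lem:wick}(i) give, for $|c|\le T^{-\gamma/2}$,
\begin{equation}\label{eq:Pc}
\|P_q(Y_a+c)_T(g)\|_2\lesssim T^{-q\gamma/2}\Lambda_q(T)^{1/2}[g]\lesssim T^{-\theta/2}[g].
\end{equation}
Together with parts (a) and (b), this proves \eqref{eq:H} for some $M$. Lemma \ref{lem:layer} gives $F^{(k+1)}\in\mathcal L_s(B')$ for some $B'$, and we conclude by induction.
\end{proof}

\subsection{Proof of Theorems \ref{thm:G} and \ref{thm:NG}}

Put $Z=U_n(0)-\E U_n(0)$ and $T=2^j$. A linear combination $\sum_ia_i\xi_j(t_i)$ equals $Z_T(g)$ with $g=\sum_ia_i\psi(t_i-\cdot)$. The variance of $\sum_ia_iV_0(t_i)$ is $2\pi\|g\|_2^2$. By Lemma \ref{lem:high}(i), the convergence in Theorem \ref{thm:G}(a) follows once $Z\in\mathcal S$. The choice $g=1_{[0,1]}$ then gives the formula for $\kappa$.

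If $\gamma\ge1$, then $Z\in\mathcal S$ by Lemma \ref{lem:high}(ii) with $\delta=0$.

Let $\gamma<1$. By (D) and Proposition \ref{prop:net}, $F^{(n)}\in\mathcal L_s(B)$ for an admissible $s$ slightly larger than $\min(r\gamma,1)$. Proposition \ref{prop:red} gives
\begin{equation}\label{eq:final}
Z=\sum_{r\le q<d}b_qP_q(Y_a(0))+R.
\end{equation}
If $r\gamma\le1$, then $r<d$. Part (c) of that proposition and the definition of $r$ show that the limit \eqref{eq:b} exists and equals $b_r\ne0$.

If $r\gamma>1$, then $s>1$ and the sum in \eqref{eq:final} is empty. Thus $\|f_{\Pi_\delta Z}\|_\infty\to0$. By Lemma \ref{lem:high}(ii) and \eqref{eq:closed}, $Z\in\mathcal S$.

If $r\gamma=1$, the sum consists of the term $q=r$, and $\|R_T(g)\|_2=O(T^{-1/2})$. Theorem \ref{thm:G}(b) follows from Lemma \ref{lem:wick}(iii).

If $r\gamma<1$, the remainder and the terms with $q>r$ contribute $o(T^{-r\gamma/2})$ to $Z_T(g)$ in $L^2$. Theorem \ref{thm:NG} follows from Lemma \ref{lem:wick}(ii).

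It remains to prove that $\kappa>0$ for homogeneous nonlinear activations. Let $Q_k$ be the argument of $A_k$ at time $0$. It is centered, and $\E U_k=\frac12(A_k(1)+A_k(-1))\E|Q_k|$. Nonlinearity means that $A_k(1)+A_k(-1)\ne0$.

Suppose that $Q_k$ is not a.s.\ zero, which is true for $k=1$. The functional $F^{(k)}$ is homogeneous and has a nonzero mean. By Lemma \ref{lem:lip}, its second kernel satisfies $\int|h_2(-\lambda,\lambda)|^2f(\lambda)^2d\lambda>0$. The version \eqref{eq:rep} is continuous in its first variable, so Fatou's lemma gives
\[
\liminf_{\omega\to0}\int|h_2(\omega-\lambda,\lambda)|^2f(\omega-\lambda)f(\lambda)d\lambda>0.
\]
Thus the spectral density of $U_k$ is bounded below near $0$. By Assumption \ref{as:1}, $\Var Q_{k+1}>0$, and the induction continues. For $k=n$, the lower bound and the identity in \eqref{eq:var} give $\kappa>0$.\qed

\subsection{Proof of Corollaries \ref{cor:last} and \ref{cor:even}}

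In each of the three cases, the preceding proof gives $N_j\|Z_{2^j}(g)\|_2\lesssim[g]$ for $j\ge1$. The functions $x\mapsto N_j(A_{n+1}(x/N_j)-A_{n+1}(0))$ are uniformly Lipschitz and converge locally uniformly to $\dot A$. Corollary \ref{cor:last}(a) follows from the continuous mapping theorem and uniform integrability. Under the hypothesis of part (b), $N_j^2\E|\xi_j(t)-\xi_j(t')|^2\lesssim|t-t'|^{2\eta}$, and Kolmogorov's criterion gives tightness.

For Corollary \ref{cor:even} we may assume $\gamma<1$. Apply Propositions \ref{prop:net} and \ref{prop:red}(c) with $s$ slightly larger than $\gamma$. They show that each $m_k$ is differentiable at $0$. Since $A_1$ is even and $Y$ is symmetric, $m_k$ is even. Hence $r_k\ge2$ for all $k$.

If $\gamma>1/2$, then (D) holds and $r_n\gamma>1$. If $\gamma<1/2$, we may take $s$ slightly larger than $2\gamma$, so that $d=3$. Then $b_1=0$, $b_2=b$ and $Z=bP_2(Y_a(0))+R$. We conclude by Proposition \ref{prop:red}(a) and Lemma \ref{lem:wick}(ii).\qed

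\subsection{Proof of Theorem \ref{thm:ST}}

Fix $s$ with $2\gamma<s<\min(3\gamma,1,2\gamma+2\tau)$, so that $d=3$. Put $\varepsilon=s/2-\gamma$ and $T_k=2^{j_k}$, with $j_{n+1}=j$. We may assume that $j_k\ge0$ for $k\ge2$. Let $b^{(k)}=\lim_{c\to0}c^{-2}(m_k(c)-m_k(0))$. From $m_1(c)=\E|Y(0)+c|$ we get $b^{(1)}=(\sqrt{2\pi}\,\sigma)^{-1}$. All constants below are independent of $k$ and of $j_2,j_3,\ldots$.

\medskip\noindent{\it Step 1: comparison of consecutive layers.}
Suppose that $F^{(k)}\in\mathcal L_s(B_k)$ and $b^{(k)}\ne0$. This holds for $k=1$ with $B_1=1$. Put
\[
x_k=\frac{B_k}{|b^{(k)}|T_{k+1}^\varepsilon}.
\]
By Proposition \ref{prop:red} and the first bound in \eqref{eq:Pc}, condition \eqref{eq:H} holds with $\theta=2\gamma$, $M=C|b^{(k)}|$ and $B=CB_k$. Lemma \ref{lem:layer} gives $F^{(k+1)}\in\mathcal L_s(B_{k+1})$ with
\begin{equation}\label{eq:Bk}
B_{k+1}=C_1(1+x_k)|b^{(k)}|T_{k+1}^\varepsilon.
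\end{equation}

Let $T=T_{k+1}$, $g=\psi(-\cdot)$ and $c=uT^{-\gamma/2}$ with $|u|\le1$. We have $P_2(Y_a+c)=P_2(Y_a)+2cY_a+c^2$ and $\int g=0$. Proposition \ref{prop:red}(b) for $F^{(k)}$ therefore yields
\[
\frac{T^\gamma m_{k+1}(c)}{|b^{(k)}|}=\Phi_T(u)+O(x_k),\qquad\Phi_T(u):=\E\big|T^\gamma P_2(Y_a)_T(g)+2uT^{\gamma/2}(Y_a)_T(g)\big|.
\]
On the other hand, Proposition \ref{prop:red}(c) for $F^{(k+1)}$ and \eqref{eq:Bk} yield
\[
\frac{T^\gamma(m_{k+1}(c)-m_{k+1}(0))}{|b^{(k)}|}=\frac{b^{(k+1)}}{|b^{(k)}|}u^2+O\big((1+x_k)|u|^{s/\gamma}\big).
\]
Hence, for $0<|u|\le1$,
\begin{equation}\label{eq:ratio}
\left|\frac{b^{(k+1)}}{|b^{(k)}|}-\frac{\Phi_T(u)-\Phi_T(0)}{u^2}\right|\lesssim(1+x_k)|u|^{s/\gamma-2}+\frac{x_k}{u^2}.
\end{equation}
By Lemma \ref{lem:wick}, $\Phi_T(u)\to\Phi(u):=\E|V_2(0)+2uV_1(0)|$ as $T\to\infty$.

Take $k=1$ and let $T_2\to\infty$, so that $x_1\to0$. By \eqref{eq:ratio}, the ratio $b^{(2)}/b^{(1)}$ stays bounded. Each of its limit points is within $O(|u|^{s/\gamma-2})$ of $u^{-2}(\Phi(u)-\Phi(0))$, for every $u$. Since $s>2\gamma$, the limit $\Theta$ exists and is finite.

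\medskip\noindent{\it Step 2: $\Theta>0$.}
The symmetry $W\mapsto-W$ fixes $V_2$ and changes the sign of $V_1$. Thus
\[
\Phi(u)-\Phi(0)=\E\big(|2uV_1(0)|-|V_2(0)|\big)_+.
\]
Diagonalize the nonzero second-chaos variable $V_2(0)$ and single out one eigenvalue $\vartheta\ne0$. We can write $V_2(0)=\vartheta(N^2-Q)$ and $2V_1(0)=hN+N'$. Here $h\in\R$, $N$ is standard normal and independent of $(Q,N')$, and $N'$ is centered Gaussian. Since $\E Q=1$, the event $\{Q>0\}$ has positive probability.

On this event, condition on $(Q,N')$ and substitute $N=\pm\sqrt Q+uy$ on the two half-lines. Let $\phi$ be the standard normal density. By Fatou's lemma,
\begin{align*}
\Theta&\ge\E\Big[1_{\{Q>0\}}\phi(\sqrt Q)\sum_\pm\int_\R\big(|N'\pm h\sqrt Q|-2|\vartheta y|\sqrt Q\big)_+dy\Big]\\
&=\E\Big[1_{\{Q>0\}}\phi(\sqrt Q)\frac{N'^2+h^2Q}{|\vartheta|\sqrt Q}\Big].
\end{align*}
As $V_1(0)$ is non-degenerate, either $h\ne0$ or $N'\ne0$ a.s. So $\Theta>0$.

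\medskip\noindent{\it Step 3: iteration.}
In \eqref{eq:ratio}, choose first $u$ small, and then $x_k$ small and $T$ large. For each $\eta>0$ we obtain an $\eta'\in(0,1)$, independent of $k$, such that
\begin{equation}\label{eq:step}
x_k\le\eta'\quad\text{and}\quad T_{k+1}\ge1/\eta'\qquad\text{imply}\qquad\big|b^{(k+1)}/|b^{(k)}|-\Theta\big|\le\eta.
\end{equation}
Take $\eta=\Theta/2$. Under the hypothesis of \eqref{eq:step}, we have $b^{(k+1)}>0$, and \eqref{eq:Bk} gives
\begin{equation}\label{eq:x}
x_{k+1}\le4C_1\Theta^{-1}2^{-\varepsilon(j_{k+2}-j_{k+1})}.
\end{equation}
Choose $J\ge1$ so large that $4C_1\Theta^{-1}2^{-\varepsilon J}\le\eta'$ and that $j_2\ge j_1+J$ implies the hypothesis of \eqref{eq:step} for $k=1$. Induction on $k$ proves (a).

If all gaps tend to infinity, then $x_k\to0$ for $k\le n$ by \eqref{eq:x}. Hence $b^{(n)}\to\Theta^{n-1}b^{(1)}$ by \eqref{eq:step}. With $T=2^j$, Proposition \ref{prop:red}(a) gives
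\[
\big\|T^\gamma\xi_j(t)-b^{(n)}T^\gamma P_2(Y_a)_T(\psi(t-\cdot))\big\|_2\lesssim b^{(n)}x_n\to0.
\]
Lemma \ref{lem:wick}(ii) gives the convergence in law in (b). The second moments are bounded, so the first absolute moments also converge.\qed

\appendix

\section{Proof of Lemma \ref{lem:wick}}\label{app:wick}

(i) The first bound is clear for $q=1$. For $q\ge2$ we may assume by symmetry that $|\lambda_1|$ is maximal. Then $f_a(\lambda_1)\lesssim\max(\varepsilon,|\lambda'|_\infty)^{\gamma-1}$. The set $\{|\lambda'|_\infty\le x\}$ has mass $O(x^{(q-1)\gamma})$ under $f_a^{\otimes(q-1)}$. Summing $x^{q\gamma-1}$ over $x=2^i\varepsilon\le2$, $i\ge0$, proves the bound.

Since $|\lambda|_\infty\ge|\Sigma\lambda|/q$, it follows that $f_a^{\star q}(\omega)\lesssim|\omega|^{q\gamma-1}\Lambda_q(q/|\omega|)$ on its support. Insert this into the identity in \eqref{eq:var}. Using $\|\hat g\|_\infty$ for $|T\omega|\le1$ and $\|\hat g\|_2$ elsewhere gives the second bound.

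(ii) This is the scaling argument of \cite{DM}, also used in \cite{LSW}. By the self-similarity of $W$, the variables have the same joint law as the multiple integrals of
\[
e^{it\Sigma\lambda}\Psi(\Sigma\lambda)\prod_i\big(T^{\gamma-1}f_a(\lambda_i/T)\big)^{1/2}.
\]
These integrands converge a.e.\ to those of $V_q(t)$. Their squared moduli are dominated by a multiple of $|\Psi(\Sigma\lambda)|^2\prod_i|\lambda_i|^{\gamma-1}$. By Riesz's composition formula, its integral is a multiple of $\int|\Psi(\omega)|^2|\omega|^{q\gamma-1}d\omega<\infty$. So the integrands converge in $L^2$.

(iii) Here $q\ge2$. Let $\tilde Y$ be built from the same $W$ with the spectral density $\tilde f(\lambda)=c_0|\lambda|^{\gamma-1}e^{-|\lambda|}$, and let $\tilde Z$ be its $q$-th Wick power. The integrand of $P_q(Y_a)-\tilde Z$ is $(f_a^{\otimes q})^{1/2}-(\tilde f^{\otimes q})^{1/2}$. On $[-\delta,\delta]^q$ its modulus is at most $\eta(\delta)(f_a^{\otimes q})^{1/2}$, where $\eta(\delta)\to0$ as $\delta\to0$. The rest of it has a bounded spectral density. By (i), the difference is negligible at the scale $(\ln T/T)^{1/2}$, and it suffices to study $\tilde Z$.

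The covariance of $\tilde Y$ is $\varrho(t)=2c_0\Gamma(\gamma)\mathrm{Re}\,(1-it)^{-\gamma}$. It is asymptotic to $c_1|t|^{-\gamma}$, where $c_1=2c_0\Gamma(\gamma)\cos(\pi\gamma/2)$. For $g\in L^1\cap L^2$, the function $G(u)=\int g(t)g(t+u)dt$ is bounded, continuous and integrable. Therefore
\[
\frac T{\ln T}\|\tilde Z_T(g)\|_2^2=\frac{q!}{\ln T}\int\varrho(u)^qG(u/T)du\to2\,q!\,c_1^q\|g\|_2^2=2\pi\kappa_q^2\|g\|_2^2.
\]
By density, we only need asymptotic normality for bounded $g$ supported in a compact interval $I$. By the theorem of Nualart and Peccati \cite{NuP}, it suffices that the contractions of orders $l=1,\ldots,q-1$ of the normalized kernel tend to $0$. Since $|\varrho(t)|\lesssim|t|^{-\gamma}$, the squared norm of the $l$-th contraction is at most a constant times
\[
(\ln T)^{-2}\int_{I^4}|t_1-t_2|^{-l\gamma}|t_3-t_4|^{-l\gamma}|t_1-t_3|^{l\gamma-1}|t_2-t_4|^{l\gamma-1}dt_1\cdots dt_4.
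\]
The integrals over $t_2$ and $t_3$ are each $O(\ln(2+|t_1-t_4|^{-1}))$, so the fourfold integral is finite.\qed

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

Choose Borel maps $\pi_N:\R\to\R$, each with finitely many values $u_i$, that converge pointwise to the identity. Put $Y^N=Y\circ\pi_N$ and $O_i=\pi_N^{-1}(u_i)$. By mean-square continuity, $Y^N\to Y$ in $L^2(P\otimes\mu)$. Hence $F(Y^N)\to F(Y)$ in $L^2$.

We have $F(Y^N)=\phi((Y(u_i))_i)$, where $\phi$ is Lipschitz with $|\partial_i\phi|\le\mu(O_i)$. Let $\phi_N$ be a mollification of $\phi$ by a kernel supported in $\{|z|_\infty\le1/N\}$. Then $|\phi_N-\phi|\le|\mu|/N$. Put $e_u(\lambda)=e^{i\lambda u}$. By the chain rule \cite[Chapter 2]{NP}, the Malliavin derivative of $\phi_N((Y(u_i))_i)$, as an element of $L^2(f\,d\lambda)$, is
\[
\int G^N(u)e_{\pi_N(u)}\mu(du),\qquad G^N=\partial_i\phi_N/\mu(O_i)\text{ on }O_i,\qquad|G^N|\le1.
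\]
Along a subsequence, $G^N$ converges weakly in $L^2(P\otimes\mu)$ to some $G$ with $|G|\le1$. The graph of the derivative is a closed subspace, hence weakly closed. Thus $DF(Y)=\int G(u)e_u\,\mu(du)$.

Expand $G(u)=\sum_{q\ge1}qI_{q-1}(k_q(u,\cdot))$ and compare with $DF(Y)(\lambda_1)=\sum_qqI_{q-1}(h_q(\lambda_1,\cdot))$. This gives \eqref{eq:rep}. The bound on $k_q$ is the inequality $\E G(u)^2\le1$, and \eqref{eq:S} follows by Minkowski's inequality.

If $F$ is homogeneous, then $x\cdot\nabla\phi=\phi$ a.e., and so $|x\cdot\nabla\phi_N-\phi_N|\le|\mu|/N$. Passing to the limit, we get
\[
\E F(Y)=\int\E[G(u)Y(u)]\mu(du)=2\iint k_2(u,\lambda)e^{-i\lambda u}f(\lambda)\,d\lambda\,\mu(du),
\]
which is the last claim.\qed

\section{The example in Remark \ref{rem:example}}\label{app:example}

Let $A_1(x)=4e^{\sigma^2/2}\cos x-e^{2\sigma^2}\cos2x$. Then $m_1(c)=4\cos c-\cos2c$, so $r_1=4$ and $m_1^{(4)}(0)=-12$. Put $T=2^{j_2}$ and $Q(c)=A_1(Y+c)\star\psi_{j_2}(0)$. The Hermite expansion gives
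\[
v(c):=\E Q(c)^2=\sum_{q\ge1}\frac{m_1^{(q)}(c)^2}{q!}w_q,\qquad w_q=\int f^{\star q}(\lambda)|\Psi(T\lambda)|^2d\lambda.
\]
Since $\gamma>1/4$, we have $f\in L^{4/3}$. So $f^{\star4}$ is bounded, and $w_q\lesssim\sigma^{2q}/T$ uniformly in $q\ge4$. Since $\gamma<1/3$, we have $w_3\gtrsim T^{-3\gamma}$ for large $T$, which is much larger than $1/T$. The bound $|m_1^{(q)}|\le4+2^q$ allows termwise differentiation, and
\[
v''(0)=48w_3+O(1/T)>0
\]
for large $j_2$. Fix such a $j_2$ and let $A_2(x)=\cos(\varepsilon x)$. The variable $Q(c)$ and its first two derivatives in $c$ are bounded by a deterministic constant. Hence $m_2$ is $C^2$, and $m_2''(0)=-\varepsilon^2v''(0)/2+O(\varepsilon^4)$, which is nonzero for small $\varepsilon>0$. As $m_2$ is even, $r_2=2$.

\end{document}
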